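\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ropt}{r_{\mathrm{opt}}}

\title{Balanced $k$-Center Clustering By Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced $k$-center clustering asks for $k$ clusters of smallest maximum
radius whose sizes lie between two given bounds. Ding proved that, for
constant $k$, a $4$-approximation for $n$ points in $\mathbb{R}^d$ can be
found in $O(n(\log n+d))$ time. We give a short, self-contained proof that
uses no linear program, network flow, rounding, or binary search. The best
radius for fixed centers has an explicit formula, and one greedy pass produces
the clusters. Both facts follow from a single counting argument, adapted from
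Rado's proof of Hall's theorem. The proof works in every metric space, and with
linear-time selection it lowers the running time to $O(nd)$.
\end{abstract}

\section{Introduction}

In $k$-center clustering, a set of points has to be split into $k$ clusters,
each contained in a ball, so that the largest ball is as small as possible.
Gonzalez~\cite{G85} and Hochbaum and Shmoys~\cite{HS85} gave
$2$-approximations. The \emph{balanced} version also bounds the cluster sizes
from below and from above, as one would when spreading a data set over $k$
machines. A point can then no longer simply join its nearest center, so there
is work to do even after the centers are known. For centers taken from the
input, Ding et al.~\cite{DHHL} obtained a $6$-approximation in polynomial time.

This paper concerns the theorem of Ding~\cite{D17} that, for constant $k$, a
$4$-approximation can be computed in $O(n(\log n+d))$ time. His algorithm tries
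every $k$-tuple of the points chosen by Gonzalez's algorithm and runs a binary
search on the radius. To test a radius, it groups the points by the balls
containing them and solves a linear system. The solution is made integral by a
three-case analysis of a colored multigraph.

The simplest earlier proof that we know is in Ding's journal
version~\cite{D20}. It solves the system as a flow problem with capacities and
demands, and rounds along cycles and paths. One could shorten it by quoting the
integrality of flows. It would still need the binary search, the grouping, a
reduction that removes the demands, and a maximum flow algorithm. Later work
obtains better ratios for centers taken from a finite set, under balance
constraints~\cite{GJ} or capacities~\cite{DLP}, but with time bounds of the
form $f(k)\,n^{O(1)}$ rather than nearly linear ones.

\medskip
\noindent\textbf{Our main result.} We reprove Ding's theorem
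(Theorem~\ref{thm-main}), keeping his candidate centers and replacing
everything that follows them. In a balanced clustering, any $t$ clusters
together hold at least a certain number $m(t)$ of points. We let each point
list the clusters that it may join, and we cross out entries for as long as
these counting conditions allow. Exactly one entry per point survives, and the
result is balanced (Lemma~\ref{lem-prune}). It follows that the best radius for
fixed centers is the largest of $2^k-1$ order statistics
(Lemma~\ref{lem-radius}). Sorting is the only subroutine needed to reach Ding's
time bound, and linear-time selection improves the bound to $O(nd)$.
Section~\ref{sec-other} shows that the same lemmas also prove the theorem for
Ding's original algorithm.

The ingredients have earlier sources. Lemma~\ref{lem-cand} is due to
Ding~\cite{D17}. We derive it from Gonzalez's covering argument and the
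triangle inequality, a standard route that is also used in~\cite{GJ}. The
existence criterion in Lemma~\ref{lem-prune} is a special case of a theorem of
Ford and Fulkerson~\cite{FF58}, who proved it with flows. The deletion argument
is the one that Rado~\cite{R67} gave for Hall's theorem; see Welsh~\cite{W71}
for submodular versions. Our contribution is to observe that, for constant $k$,
this argument is itself a linear-time algorithm for two-sided size bounds, and
that the criterion can be solved for the radius. We prove all three lemmas from
scratch.

\medskip
\noindent\textbf{Notation.} Write $[k]=\{1,\dots,k\}$ and
$\dist(p,X)=\min_{x\in X}\|p-x\|$. The input consists of a set $P$ of $n$
points in $\mathbb{R}^d$ and positive integers $k,L,U$ with $kL\le n\le kU$. A
\emph{balanced clustering} is a partition $C_1,\dots,C_k$ of $P$ with
$L\le|C_j|\le U$ for all $j$. Its \emph{radius} with respect to centers
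$Q=(q_1,\dots,q_k)$ is $\max_j\max_{p\in C_j}\|p-q_j\|$. As in~\cite{D17},
centers may coincide. Let $\rho(Q)$ be the least radius of a balanced
clustering with respect to $Q$, and let $\ropt=\min_Q\rho(Q)$. Arithmetic
operations and comparisons have unit cost, and $O(\cdot)$ hides factors that
depend only on $k$.

\section{Our Algorithm}

\subsection{Choosing The Candidate Centers}
\label{sec-cand}

Gonzalez's algorithm starts from any $s_1\in P$ and, for $j=2,\dots,k$, lets
$s_j$ be a point of $P$ farthest from $\{s_1,\dots,s_{j-1}\}$. Put
$S=\{s_1,\dots,s_k\}$. Our candidates are the tuples in $S^k$.

\begin{lemma}
\label{lem-cand}
Some $Q\in S^k$ satisfies $\rho(Q)\le 4\ropt$.
\end{lemma}

\begin{proof}
Let $C_1,\dots,C_k$ be an optimal balanced clustering. Each $C_j$ has diameter
at most $2\ropt$. Let $s_{k+1}$ be a point of $P$ farthest from $S$, at
distance $\delta$. Since $s_{k+1}$ was available at every step, the points
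$s_1,\dots,s_{k+1}$ are pairwise at least $\delta$ apart. Two of them share a
cluster, so $\delta\le2\ropt$.

For each $j$, take any $p_j\in C_j$ and a point $q_j\in S$ nearest to it. Every
$p\in C_j$ then satisfies
$\|p-q_j\|\le\|p-p_j\|+\|p_j-q_j\|\le2\ropt+\delta\le4\ropt$.
\end{proof}

\subsection{Finding The Clusters And Their Radius}
\label{sec-prune}

Suppose that each point $p$ has a \emph{list} $A_p\subseteq[k]$. A clustering
\emph{obeys} the lists if $p\in C_j$ implies $j\in A_p$. For $J\subseteq[k]$
and $0\le t\le k$, define
\[
N(J)=\bigl|\{p\in P: A_p\cap J\neq\emptyset\}\bigr|,
\qquad
m(t)=\max\{Lt,\;n-U(k-t)\}.
\]
Call the lists \emph{admissible} if
\begin{equation}
\label{eq-adm}
N(J)\ge m(|J|)\qquad\text{for every }J\subseteq[k].
\end{equation}
The following procedure takes admissible lists as its input.

\medskip
\noindent\textbf{Prune.} Visit each pair $(p,j)$ with $j\in A_p$ once, in any
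order, and delete $j$ from $A_p$ if the lists stay admissible. Then return the
sets $C_j=\{p: j\in A_p\}$ for $j\in[k]$.

\begin{lemma}
\label{lem-prune}
A balanced clustering obeying the lists exists if and only if the lists are
admissible. In that case Prune returns one in $O(n)$ time.
\end{lemma}

\begin{proof}
In a balanced clustering, the clusters indexed by $J$ hold at least $L|J|$
points, and the others hold at most $U(k-|J|)$. So the former hold at least
$m(|J|)$ points. If the clustering obeys the lists, $N(J)$ counts all of these
points, which gives~\eqref{eq-adm}.

Conversely, run Prune on admissible lists and consider the final lists. They
are admissible. No further entry can be deleted, because the counts $N(J)$
never increase, so a deletion refused once would be refused again.

Suppose that a final list $A_p$ has two entries $a\neq b$. Deleting $a$ lowers
$N(I)$ by one if $A_p\cap I=\{a\}$, and leaves it unchanged otherwise; the same
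holds for $b$. Since neither entry can be deleted and $m$ takes integer values,
there are $I,J\subseteq[k]$ with
\[
A_p\cap I=\{a\},\quad N(I)=m(|I|),\qquad
A_p\cap J=\{b\},\quad N(J)=m(|J|).
\]
A list that meets $I\cup J$ meets at least one of $I$ and $J$, and a list that
meets $I\cap J$ meets both. Hence every point contributes at least as much to
$N(I)+N(J)$ as to $N(I\cup J)+N(I\cap J)$. The point $p$ contributes $2$ to the
first sum and only $1$ to the second. Therefore
\[
m(|I|)+m(|J|)=N(I)+N(J)>N(I\cup J)+N(I\cap J)\ge m(|I\cup J|)+m(|I\cap J|).
\]
But $m$ is convex, being a maximum of two affine functions. The numbers
$|I\cap J|$ and $|I\cup J|$ enclose $|I|$ and $|J|$ and have the same sum, so
convexity gives $m(|I|)+m(|J|)\le m(|I\cup J|)+m(|I\cap J|)$, a contradiction.

Thus every final list has at most one entry. None is empty, since
$N([k])\ge m(k)=n$. So $C_1,\dots,C_k$ is a partition of $P$ obeying the
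original lists. It is balanced because
\[
|C_j|=N(\{j\})\ge m(1)\ge L,
\qquad
n-|C_j|=N([k]\setminus\{j\})\ge m(k-1)\ge n-U.
\]

For the running time, compute the $2^k$ counters $N(J)$ in one scan of the
lists. Each of the at most $kn$ visits only inspects and updates these
counters.
\end{proof}

Now fix centers $Q=(q_1,\dots,q_k)$. For nonempty $J\subseteq[k]$, let $r_J(Q)$
be the $m(|J|)$-th smallest, counted with multiplicity, of the $n$ numbers
\[
\dist\bigl(p,\{q_j: j\in J\}\bigr),\qquad p\in P.
\]
This is well defined because $1\le m(t)\le n$ for $1\le t\le k$.

\begin{lemma}
\label{lem-radius}
$\displaystyle\rho(Q)=\max_{\emptyset\neq J\subseteq[k]}r_J(Q)$.
\end{lemma}

\begin{proof}
A clustering has radius at most $r$ exactly when it obeys the lists
\begin{equation}
\label{eq-lists}
A_p=\{j\in[k]:\|p-q_j\|\le r\}.
\end{equation}
By Lemma~\ref{lem-prune}, $\rho(Q)\le r$ if and only if these lists are
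admissible. For $J=\emptyset$, condition~\eqref{eq-adm} holds because $m(0)=0$.
For any other $J$, it says that at least $m(|J|)$ points lie within distance
$r$ of $\{q_j:j\in J\}$, that is, $r_J(Q)\le r$.
\end{proof}

\subsection{The Complete $4$-Approximation}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1.} \emph{Input:} $P$, $k$, $L$, $U$.
\begin{enumerate}
\item Compute $S$ as in Section~\ref{sec-cand}, and store the $kn$ distances
between $P$ and $S$.
\item Evaluate $\rho(Q)$ for every $Q\in S^k$ by Lemma~\ref{lem-radius}. Keep a
tuple $Q$ of least value, and put $r=\rho(Q)$.
\item Run Prune on the lists~\eqref{eq-lists}, and return its clusters with the
centers $Q$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}
\label{thm-main}
Let $k$ be a constant. Algorithm~1 returns a balanced clustering of radius at
most $4\ropt$ in $O(n(\log n+d))$ time. With linear-time selection, it runs in
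$O(nd)$ time.
\end{theorem}

\begin{proof}
Lemma~\ref{lem-cand} gives $r\le4\ropt$. Since $r=\rho(Q)$, some balanced
clustering obeys the lists in Step~3. By Lemma~\ref{lem-prune}, Prune returns
such a clustering, and its radius is at most $r$.

Step~1 takes $O(nd)$ time and Step~3 takes $O(n)$. Step~2 forms fewer than
$k^k2^k$ arrays of $n$ numbers from the stored distances and finds an element
of prescribed rank in each. Sorting does this in $O(n\log n)$ time.
Alternatively, an element of any prescribed rank among $n$ numbers can be found
deterministically in $O(n)$ time~\cite{BFPRT}.
\end{proof}

Only Step~1 computes distances, and only Lemma~\ref{lem-cand} uses any of their
properties, namely the metric axioms. So the metric version of Ding's theorem
follows as well.

\begin{cor}
Let $k$ be a constant. In any metric space where one distance can be evaluated
in time $D\ge1$, Algorithm~1 is a $4$-approximation. It takes
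$O(n(\log n+D))$ time with sorting and $O(nD)$ time with linear-time selection.
\end{cor}

\section{Further Issues}
\label{sec-other}

Two questions remain: (1) whether our proof also covers the algorithm stated
in~\cite{D17}, and (2) whether the shorter analysis gives anything away in the
ratio.

The answer to the first is yes. That algorithm sorts the $kn$ distances between
$P$ and $S$. For each $Q\in S^k$, it uses binary search to find the least of
these distances $r$ that passes the following test, and it keeps the best
tuple. Let $n_A$ be the number of points whose list~\eqref{eq-lists} equals
$A$. The test asks that $n_\emptyset=0$ and that there be real numbers
$x^j_A\ge0$, for $j\in A\subseteq[k]$, with
\[
\sum_{j\in A}x^j_A=n_A\quad\text{for all }A,
\qquad
L\le y_j:=\sum_{A\ni j}x^j_A\le U\quad\text{for all }j.
\]
If $r\ge\rho(Q)$, a balanced clustering of radius at most $r$ supplies a
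solution: let $x^j_A$ count the points of $C_j$ with list $A$. Conversely, in
any solution the $y_j$ lie in $[L,U]$ and sum to $n$, so for every $J$,
\[
m(|J|)\le\sum_{j\in J}y_j\le\sum_{A:\,A\cap J\neq\emptyset}n_A=N(J).
\]
The lists are then admissible, and $r\ge\rho(Q)$ by Lemma~\ref{lem-prune}.

Since $\rho(Q)$ is one of the sorted distances, the binary search finds it.
Ding's algorithm therefore ends with the radius
$\min_{Q\in S^k}\rho(Q)\le4\ropt$, and one call to Prune gives an integral
solution at that radius in $O(n)$ time. Computing and sorting the distances
takes $O(n(\log n+d))$ time. Each of the $O(\log n)$ tests takes $O(n)$ time to
find the numbers $n_A$, and $O(1)$ time to solve a system of constant size, for
instance by eliminating its variables one at a time. The total is
$O(n(\log n+d))$, as the theorem of~\cite{D17} asserts.

The answer to the second question is no. We have just seen that, for the same
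$S$, the two algorithms return the same radius. Ding's six-point example on a
line~\cite[Section~3]{D17} thus shows that the ratio $4$ is tight for
Algorithm~1 too.

\end{document}
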